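# On the Price of Nesting in Generalized Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized influence maximization, a user who receives budget $x_v$ is a seed in the first $x_v$ of several independent diffusions. The seed sets of successive diffusions are therefore nested. This paper asks how much influence the nesting costs. We compare the best multiset of size at most $k$ and uniform capacity $c\le k$ with the best non-adaptive schedule of $c$ arbitrary seed sets of total size at most $k$. The worst-case ratio over all networks depends on the diffusion model. Under linear thresholds, it is at most 30. Under independent cascades on undirected networks, it is $(1+o(1))\log_2\log_2 c$. Under independent cascades on directed networks, it is $(1+o(1))\ln c/\ln\ln c$, even for acyclic networks with weighted cascade probabilities. The asymptotics are for $c\to\infty$, uniformly in $k\ge c$. All three upper bounds come from one rounding procedure. The undirected case uses a three-point inequality from percolation theory, and its matching lower bound is built from nearly critical random graphs.

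## Introduction

Influence maximization asks for $k$ seed users from whom a random diffusion reaches as many users as possible (Kempe, Kleinberg, and Tardos 2003). When a user can be paid several times, the solution becomes a multiset. In budget allocation (Alon, Gamzu, and Tennenholtz 2012; Soma et al. 2014), every unit of budget makes its own independent trials, so the multiset describes the campaign completely.

Qian et al. (2018) extended repeated trials to general networks. In their *generalized influence maximization* problem, a vector $\boldsymbol x$ launches independent diffusions, and the $l$-th one starts from $X_l=\{v: x_v\ge l\}$. They showed that the objective is monotone and submodular on the integer lattice, so their algorithm POMS attains a constant fraction of the value of the best multiset. This formulation also fixes *when* each user acts, because it forces $X_1\supseteq X_2\supseteq\cdots$.

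The timing matters. Suppose that $d$ users all activate a gateway, which passes the message to a large audience with probability $1/d$. Seeding them together gives the audience one chance, whereas seeding them in different rounds gives it $d$ chances. Here a multiset can compensate by seeding one user $d$ times. However, different audiences may call for different multiplicities, and they all draw on one budget.

Arbitrary seed sets in independent rounds were considered by Lei et al. (2015). Sun et al. (2018) proved that the resulting objective is a monotone submodular set function, and gave approximation algorithms for per-round budgets. Other lattice models (Kuhnle et al. 2018; Chen, Wu, and Yu 2018) use the budget to change the probabilities within a single diffusion. Adaptivity gaps (Peng and Chen 2019; de Azevedo and Hennebelle 2026) measure the value of feedback, which plays no role here. Undirected networks are known to be more favorable to the greedy algorithm under independent cascades (Khanna and Lucier 2014). To our knowledge, the best nested schedule has not been compared with the best unrestricted one, and the only available bound on their ratio is the trivial bound $c$.

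We call the worst-case ratio the *price of nesting*. For a uniform capacity $c$ and any budget $k\ge c$, our results are as follows.

- For independent cascades on directed networks, the price is $(1+o(1))\ln c/\ln\ln c$ (**Theorem 1**). The upper bound holds for every live-edge model. The lower bound holds with the probabilities $1/\mathrm{indegree}$, the type used in the experiments of Qian et al. (2018).
- For linear thresholds, the price is at most 30 (**Theorem 2**). Thus the same network with the same weights can behave very differently under the two models.
- For independent cascades on undirected networks, the price is $(1+o(1))\log_2\log_2 c$ (**Theorem 3**). It is unbounded, but far smaller than in the directed case.

The proofs borrow several tools. Reverse reachable sets come from Borgs et al. (2014). Our second moment argument for linear thresholds is close in spirit to the hitting estimates of Benjamini, Pemantle, and Peres (1995). The random marks in Lemma 4 are the ghost field of percolation theory (Aizenman and Barsky 1987). The main external ingredient of Theorem 3 is an inequality of Gladkov (2024).

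We next define the problem, then describe the rounding procedure and analyze it in each model.

## Preliminaries

**Diffusion Models.** Let $G=(V,E)$ be a finite directed graph with a number $p_{uv}\in[0,1]$ on each arc, and write $[c]=\{1,\dots,c\}$. A *live-edge model* is a distribution over subgraphs of $G$. A seed set $X$ activates the set $A(X)$ of nodes reachable from $X$ in the random subgraph. We denote by $R_t$ the set of nodes that reach $t$, including $t$ itself. We consider three models (Kempe, Kleinberg, and Tardos 2003).

- *Independent cascade* (IC). Each arc $(u,v)$ is live independently with probability $p_{uv}$. The choice $p_{uv}=1/\mathrm{indegree}(v)$ is called *weighted cascade*.
- *Undirected independent cascade* (UIC). This is IC with $p_{uv}=p_{vu}$. A cascade tests each pair of nodes at most once, so the law of $A(X)$ is unchanged if one coin decides both arcs. We always use this representation, which is bond percolation, and write $u\leftrightarrow v$ for connection by live edges.
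- *Linear threshold* (LT). Here $\sum_u p_{uv}\le1$. Each node $v$ independently keeps at most one incoming arc, choosing $(u,v)$ with probability $p_{uv}$. Then $R_t$ consists of the nodes visited by the *backward walk* from $t$ along the kept arcs.

**Schedules and Multisets.** A *schedule* is a sequence $S=(S_1,\dots,S_c)$ of seed sets, and its size is $\sum_l|S_l|$. Its spread is
$$\sigma(S)=\mathbb E\Big|\bigcup\nolimits_{l\in[c]}A_l(S_l)\Big|,$$
where the rounds use independent samples of the same live-edge model. For $\boldsymbol x\in\{0,\dots,c\}^V$, let $|\boldsymbol x|=\sum_v x_v$ and $X_l=\{v:x_v\ge l\}$. The objective of generalized influence maximization is $f(\boldsymbol x)=\sigma(X_1,\dots,X_c)$.

**Definition 1** (Price of Nesting). *For integers $k\ge c\ge1$, let*
$$OPT=\max_{\boldsymbol x\in\{0,\dots,c\}^V,\ |\boldsymbol x|\le k}f(\boldsymbol x),\qquad OPT^*=\max_{\sum_l|S_l|\le k}\sigma(S_1,\dots,S_c).$$
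*The price of nesting $\rho_{\mathcal M}(c,k)$ of a model $\mathcal M$ is the supremum of $OPT^*/OPT$ over all networks in $\mathcal M$.*

The case $c=k$ is the problem without capacities. Clearly $1\le\rho_{\mathcal M}(c,k)\le c$, since the best round of a schedule can be run alone. Every $o(1)$ below tends to zero as $c\to\infty$, uniformly in $k\ge c$.

**Percolation Inequalities.** When edges are independent, increasing events are positively correlated (Harris 1960). The probability that increasing events occur on disjoint sets of edges is at most the product of their probabilities (van den Berg and Kesten 1985); we call this the BK inequality. We also use the following result.

**Fact 1** (Gladkov 2024, Theorem 1.1). *For bond percolation with arbitrary edge probabilities and distinct nodes $t,v,y$,*
$$\Pr(t\leftrightarrow v,\ t\leftrightarrow y)^2\le 8\Pr(t\leftrightarrow v)\Pr(t\leftrightarrow y)\Pr(v\leftrightarrow y).$$

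## The Proposed Approach

Fix a schedule $S$ that attains $OPT^*$. A *token* is a pair $(v,l)$ with $v\in S_l$. Let $T$ be the set of tokens, so that $|T|\le k$, and let $v_i$ be the node of token $i$.

Algorithm 1 ignores the rounds of the tokens. It keeps each token with a small probability and gives it a correspondingly large multiplicity. The multiplicity is controlled by a random *scale* $Z_i$, whose distribution will depend on the model.

**Algorithm 1** Scale Rounding

> **Input:** tokens $T$, and for each token a distribution on $(0,c]$
> **Parameter:** $\epsilon\in(0,1)$
> **Output:** a multiset $\boldsymbol x\in\{0,\dots,c\}^V$
> 1. Independently for each $i\in T$, draw $Z_i$ from its distribution.
> 2. Independently for each $i\in T$, let $\xi_i=\lceil\epsilon Z_i\rceil$ with probability $1/\lceil\epsilon Z_i\rceil$, and $\xi_i=0$ otherwise.
> 3. Return $\boldsymbol x$ with $x_v=\max\{\xi_i:v_i=v\}$, where $\max\emptyset=0$.

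Note that $\mathbb E[\xi_i\mid Z_i]=1$. The output may exceed the budget, and Lemma 1 will account for this.

To analyze the procedure, take one live-edge graph and let $T_t=\{i\in T:v_i\in R_t\}$. Let $D_t$ consist of the $\min\{|T_t|,c\}$ tokens of $T_t$ whose nodes are closest to $t$ in that graph, with ties broken by a fixed order. Define
$$\mu_t=\mathbb E|D_t|,\qquad w_t=\min\{1,\mu_t\}.$$
The number of indices $l$ with $S_l\cap R_t\ne\emptyset$ is at most $|D_t|$. A union bound over the rounds thus gives
$$OPT^*\le\sum\nolimits_t w_t.\tag{1}$$
When a node $t$ with $\mu_t>0$ is fixed, we write $\mu=\mu_t$, $w=w_t$ and
$$q_i=\Pr(i\in D_t),\qquad q_{ij}=\Pr(i,j\in D_t),\qquad r_i=\mu/q_i.$$
Tokens with $q_i=0$ are then ignored. We have $\sum_iq_i=\mu$, $r_i\ge1$ and $\sum_jq_{ij}\le cq_i$.

A scale can fail for $t$ in two ways. If it is too small, many tokens are kept and they reach $t$ in the same round. If it is too large, a single token reaches $t$ in many rounds. Between the two lies a window of useful scales, and the price of nesting is determined by how wide this window is.

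## Theoretical Analysis

### Guarantee of the Rounding

**Lemma 1.** *The output of Algorithm 1 satisfies $\mathbb E f(\boldsymbol x)\le OPT/(1-\sqrt\epsilon)$.*

*Proof.* For fixed live-edge graphs, the activated set is a union of sets, one for each coordinate of $\boldsymbol x$. Setting one coordinate to zero loses only the nodes covered by that coordinate alone, so these losses sum to at most $f(\boldsymbol x)$. Hence some nonzero coordinate $x_v$ has loss at most $f(\boldsymbol x)x_v/|\boldsymbol x|$, and removing it does not decrease $f(\boldsymbol x)/|\boldsymbol x|$.

Repeat this removal while the size exceeds $k$. All coordinates are at most $\lceil\epsilon k\rceil$, so if anything is removed, the final size is at least $(1-\epsilon)k$. With $\Xi=\sum_i\xi_i\ge|\boldsymbol x|$, we get
$$f(\boldsymbol x)\le OPT\cdot\frac{\max\{k,\Xi\}}{(1-\epsilon)k}.$$
Now $\mathbb E\,\Xi\le k$ and $\mathrm{Var}\,\Xi\le k(\lceil\epsilon c\rceil-1)\le\epsilon k^2$. Thus $\mathbb E\max\{k,\Xi\}\le(1+\sqrt\epsilon)k$, and the lemma follows. □

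**Lemma 2.** *Let $b\in(0,1]$ and $\kappa\ge0$, and fix the distributions of the scales. Suppose that for every node $t$ with $\mu_t>0$ there are numbers $a_i>0$ such that*
$$\Pr(a_i\le Z_i\le r_i)\ge b\ \text{ for all } i,\qquad\sum_{i\ne j}\frac{q_{ij}}{\max\{a_i,a_j\}}\le\kappa\mu,\tag{2}$$
*where the sum is over ordered pairs. Then, for every $\epsilon\in(0,1)$,*
$$\frac{OPT^*}{OPT}\le\frac1{1-\sqrt\epsilon}\Big(\frac{1+\epsilon}{b}+1+\frac\kappa\epsilon\Big).$$

*Proof.* Fix $t$. Using an independent coin for each token, shrink the event $\{a_i\le Z_i\le r_i\}$ to an event of probability exactly $b$. Let $\zeta_i=\xi_i$ on that event, and $\zeta_i=0$ otherwise. The $\zeta_i$ are independent, $\mathbb E\zeta_i=b$, and a nonzero $\zeta_i$ satisfies $\epsilon a_i\le\zeta_i<\epsilon r_i+1$.

Let $D_t^l$ be the copy of $D_t$ in round $l$. Let $B_1,\dots,B_c$ be further independent Bernoulli variables with mean $w/\mu$, and put
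$$N=\sum_{l\in[c]}\sum_i B_l\,\mathbf 1[\zeta_i\ge l]\,\mathbf 1[i\in D^l_t].$$
If $N>0$, then $\boldsymbol x$ activates $t$. Moreover, $\mathbb EN=bw$. The ordered pairs of distinct terms in $N^2$ are of three kinds.

The same token in different rounds contributes
$$(w/\mu)^2\sum\nolimits_iq_i^2\,\mathbb E[\zeta_i(\zeta_i-1)]\le(w/\mu)^2\sum\nolimits_iq_i^2\,\epsilon r_ib=\epsilon bw^2.$$
Different tokens in different rounds contribute at most $b^2w^2$. Different tokens in the same round contribute
$$\frac w\mu\sum_{i\ne j}q_{ij}\,\mathbb E\min\{\zeta_i,\zeta_j\}\le\frac w\mu\sum_{i\ne j}\frac{q_{ij}\,\mathbb E[\zeta_i\zeta_j]}{\epsilon\max\{a_i,a_j\}}\le\frac{\kappa b^2w}{\epsilon}.$$
Since $w\le1$, we have $\mathbb EN^2\le bw(1+\epsilon+b+\kappa b/\epsilon)$. By the Cauchy–Schwarz inequality,
$$\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{w}{(1+\epsilon)/b+1+\kappa/\epsilon}.$$
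Summing over $t$ and applying Eq. (1) and Lemma 1 completes the proof. □

Both lower bounds use a *random schedule*, which places each of $k$ given nodes in one round, chosen independently and uniformly from $[c]$. Its expected spread is at most $OPT^*$.

**Lemma 3.** *In IC or UIC, suppose that each of $d$ nodes used by a random schedule reaches $t$ inside a fixed subgraph with probability $\tau$. Then $t$ is activated with probability at least $d\tau-\binom d2(\tau^2+\tau/c)$.*

*Proof.* For each of the $d$ nodes, consider the event that it reaches $t$ inside the subgraph in its own round. Two such events are independent when the rounds differ, and the rounds coincide with probability $1/c$. The claim follows from Bonferroni's inequality. □

### Directed Independent Cascades

**Theorem 1.** *For $k\ge c$, we have $\rho_{\rm IC}(c,k)=(1+o(1))\ln c/\ln\ln c$. The upper bound holds for every live-edge model, and the lower bound holds for weighted cascade on acyclic graphs.*

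*Proof.* **[Part I: upper bound]** Let $\Lambda=\ln c/(\ln\ln c)^2$, which exceeds 1 for large $c$. Let $\ln Z_i$ be uniform on $[-\ln\Lambda,\ln c]$. For a fixed $t$, take $a_i=\min\{r_i,c\}/\Lambda$. The interval $[a_i,\Lambda a_i]$ lies in $[1/\Lambda,c]$ and does not extend beyond $r_i$. Thus the first condition of Eq. (2) holds with $b=\ln\Lambda/\ln(\Lambda c)$.

Number the tokens so that $q_1\ge q_2\ge\cdots$. Then $iq_i\le\mu$, that is, $i\le r_i$. Therefore
$$\sum\nolimits_{j<i}q_{ij}\le q_i\min\{i,c\}\le\Lambda a_iq_i,$$
and the second condition holds with $\kappa=2\Lambda$. We have $1/b=(1+o(1))\ln c/\ln\ln c$ and $\kappa=o(1/b)$. The upper bound follows from Lemma 2 by letting $\epsilon$ tend to zero sufficiently slowly.

**[Part II: lower bound]** Let $g=\lceil\ln\ln c\rceil$ and $H=\sum_{d\le c}1/d$. Take $gk$ *source* nodes. For each $d\in[c]$ and each set $U$ of $d$ sources, define a gadget as follows. It is a complete binary tree of depth $s=\lfloor d/g\rfloor$, directed toward the root. Every source in $U$ has an arc to every leaf, and the root has arcs to $W-1$ private nodes. Under weighted cascade, tree arcs have probability $1/2$, source arcs have probability $1/d$, and arcs leaving the root have probability 1.

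We include $M/(d\binom{gk}{d})$ copies of this gadget, where $M$ is a multiple of all these denominators. Seeds inside gadgets affect at most $k$ gadgets. Divide all spreads by $MW$, and let $W\to\infty$ and then $M\to\infty$. Uniformly over schedules of size at most $k$, the spread then converges to
$$\sum_{d=1}^c\frac1d\;\mathbb E_U\Pr(\text{the seeds at sources activate the root of gadget }(d,U)),\tag{3}$$
where $U$ is a uniformly random set of $d$ sources.

The number $K$ of leaves with a live path to the root is the $s$-th generation of a branching process with $\mathrm{Bin}(2,1/2)$ offspring. Hence $\mathbb EK=1$ and $\mathbb E[K(K-1)]=s/2$. A source in $U$ reaches the root with probability $\tau_d=\mathbb E[1-(1-1/d)^K]$, so
$$\Big(1-\frac1{4g}\Big)\frac1d\le\frac1d-\frac{s}{4d^2}\le\tau_d\le\frac1d.$$
The probability $\psi_s=\Pr(K>0)$ satisfies $\psi_0=1$ and $\psi_{s+1}=\psi_s-\psi_s^2/4$. Thus $1/\psi_{s+1}\ge1/\psi_s+1/4$, which gives $\psi_s\le4/(s+4)\le4g/d$.

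Consider a random schedule on $k$ fixed sources, and let $\Delta$ be the number of them in $U$. Then $\mathbb E\Delta=d/g$ and $\mathbb E[\Delta(\Delta-1)]\le(d/g)^2$. By Lemma 3, the average probability in Eq. (3) is at least
$$\frac{d\tau_d}{g}\Big(1-\frac{d\tau_d+d/c}{2g}\Big)\ge\frac1g\Big(1-\frac1{4g}\Big)\Big(1-\frac1g\Big).$$
So some schedule has value at least $(1-o(1))H/g$.

Now consider a feasible multiset. Let $z_l$ be the number of sources in $X_l$ divided by $k$, so that $\sum_lz_l\le1$. On average over $U$, round $l$ activates the root with probability at most $\min\{4g/d,\ z_l/g\}$. By nesting, activation in any round after $d$ requires $U\cap X_{d+1}\ne\emptyset$, which has probability at most $dz_{d+1}/g$. With $\Lambda'=\lceil g^2H\rceil$, Eq. (3) is therefore at most
$$\begin{aligned}\frac1g+\sum_{l=1}^c\sum_{d=l}^c\frac1d\min\Big\{\frac{4g}d,\frac{z_l}g\Big\}&\le\frac1g+\sum_{l=1}^c\Big(\frac{z_l}g\sum_{d=l}^{l\Lambda'}\frac1d+\sum_{d>l\Lambda'}\frac{4g}{d^2}\Big)\\&\le\frac1g+\frac{1+\ln\Lambda'}g+\frac{4gH}{\Lambda'}\le\frac{6+\ln\Lambda'}{g}.\end{aligned}$$
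Since $H=(1+o(1))\ln c$ and $\ln\Lambda'=(1+o(1))\ln\ln c$, the lower bound follows. □

### Linear Thresholds

The scales in Theorem 1 do not depend on the network. In the other two models, we gain by adapting the scale of a token to the number of tokens that reach it.

Mark each token independently with probability $1/c$, and let $Y$ be the set of nodes carrying a marked token. Define
$$h_v=c\Pr(R_v\cap Y\ne\emptyset),\qquad h_i=h_{v_i}.$$
For every integer $n\ge0$,
$$(1-1/e)\min\{n,c\}\le c\big(1-(1-1/c)^n\big)\le\min\{n,c\}.\tag{4}$$
Hence $(1-1/e)\mu_v\le h_v\le\mu_v$. Also $1\le h_i\le c$, because $i\in T_{v_i}$. Note that $h_i$ does not depend on $t$.

**Lemma 4.** *In IC, UIC and LT, $h_i\le r_i$ for every node $t$ and every token $i$ with $q_i>0$.*

*Proof.* It suffices to show that, for a node $v$ and a fixed set $Y$,
$$\Pr(R_t\cap Y\ne\emptyset)\ge\Pr(v\in R_t)\Pr(R_v\cap Y\ne\emptyset).\tag{5}$$
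Indeed, averaging over $Y$ with $v=v_i$ then gives $\mu\ge h_t\ge q_ih_i$.

In IC and UIC, Eq. (5) follows from Harris's inequality. In LT, take independent live-edge graphs $\omega$ and $\omega'$. Run the backward walk from $v$ in $\omega'$ until it reaches $Y$, repeats a node, or finds no arc. Let $P$ be the set of nodes whose choices were examined. Form $\omega''$ by taking the choices of $P$ from $\omega'$ and all other choices from $\omega$. The unexamined choices have been replaced by independent copies, so $\omega''$ has the correct law.

Suppose that $v\in R_t$ in $\omega$ and that the walk in $\omega'$ reaches $Y$. In $\omega''$, the walk from $t$ follows $\omega$ until it meets $P\cup\{v\}$, and then follows $\omega'$ to $Y$. This proves Eq. (5). □

**Theorem 2.** *For all $k\ge c\ge1$, we have $\rho_{\rm LT}(c,k)\le30$.*

*Proof.* Take the deterministic scales $Z_i=a_i=h_i$. By Lemma 4, the first condition of Eq. (2) holds with $b=1$.

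The set $D_t$ consists of the first tokens met by the backward walk from $t$. The walk up to its first arrival at $v_i$ determines whether $i\in D_t$. Given this initial part, the choices of $v_i$ and of all unvisited nodes are still fresh. The remaining walk is therefore distributed as a backward walk from $v_i$, stopped if it meets an earlier node.

Thus, given $i\in D_t$, the expected number of tokens of $D_t$ that come after $i$ is at most $\mu_{v_i}\le eh_i/(e-1)$. Charging each pair to its earlier token, we obtain
$$\sum_{i\ne j}\frac{q_{ij}}{\max\{h_i,h_j\}}\le2\sum_i\frac{q_i\mu_{v_i}}{h_i}\le\frac{2e}{e-1}\,\mu.$$
Lemma 2 with $\epsilon=1/4$ gives the bound $2\big(9/4+8e/(e-1)\big)<30$. □

### Undirected Independent Cascades

We will show that the window of useful scales extends from about $\sqrt{r_ih_i}$ to $r_i$. Measured in units of $h_i$, its upper end is the square of its lower end, which explains the double logarithm. We first extend Fact 1 from a node to a set.

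**Lemma 5.** *In UIC, let $t,v$ be nodes and let $Y$ be a fixed set of nodes. Write $\tau=\Pr(t\leftrightarrow v)$, $\theta_t=\Pr(t\leftrightarrow Y)$ and $\theta_v=\Pr(v\leftrightarrow Y)$. Then*
$$\Pr(t\leftrightarrow v,\ t\leftrightarrow Y)\le4\sqrt{\tau\theta_t\theta_v}.$$

*Proof.* The claim is immediate if $t=v$ or $Y=\emptyset$. If $\tau\le\theta_t\theta_v$, it holds because the left side is at most $\tau$. This covers the cases $t\in Y$ and $v\in Y$.

Otherwise, contract $Y$ to one node and merge parallel edges. A connection between $t$ and $v$ in the contracted graph requires either a connection in the original graph or edge-disjoint connections from $t$ and from $v$ to $Y$. By the BK inequality, its probability is at most $\tau+\theta_t\theta_v\le2\tau$. Now apply Fact 1 to the contracted graph. □

**Lemma 6.** *In UIC, $\sum_jq_{ij}\le q_i\sqrt{128\,r_ih_i}$ for every node $t$ and every token $i$ with $q_i>0$.*

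*Proof.* Let $\tau=\Pr(t\leftrightarrow v_i)$ and $F=\mathbb E\big[\mathbf 1[t\leftrightarrow v_i]\,|D_t|\big]$. Then $\sum_jq_{ij}\le\min\{F,cq_i\}$. With $Y$ the random set of marked nodes,
$$F\le2c\Pr(t\leftrightarrow v_i,\ t\leftrightarrow Y)\le8\sqrt{\tau h_th_i}\le8\sqrt{\tau\mu h_i}.$$
The first inequality follows from Eq. (4). The second follows from Lemma 5 and the Cauchy–Schwarz inequality over $Y$.

If $t\leftrightarrow v_i$ but $i\notin D_t$, then $|D_t|=c$. Hence $\tau\le q_i+F/c$, and
$$F^2\le128\,\mu h_i\max\{q_i,F/c\}.$$
If $F\le cq_i$, this gives $F^2\le128\mu h_iq_i$. If $F>cq_i$, it gives $cF\le128\mu h_i$, and so $(cq_i)^2\le cq_iF\le128\mu h_iq_i$. In both cases,
$$\min\{F,cq_i\}^2\le128\mu h_iq_i=128\,q_i^2r_ih_i.\qquad\square$$

The lower bound cannot use gateways, because in an undirected network a gateway is itself an excellent seed. We use a nearly critical random graph instead. It occasionally produces a large cluster, but none of its nodes is more influential than another.

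**Lemma 7.** *For an integer $m\ge2$, let $Q_m$ be the complete graph on $n=3m^3+1$ nodes with edge probability $p=(1-1/m)/(n-1)$. Let $\chi$ be the expected size of the cluster of a node. Then the following hold.*

1. *The expected number of live self-avoiding paths starting at a given node, including the trivial path, is at most $m$. Between two given distinct nodes, it is at most $1/(3m^2)$.*
2. *$m/2\le\chi\le m$.*
3. *For every node set $X$, $\mathbb E|A(X)|\le\sqrt{3n|X|}$.*

*Proof.* The expected number of paths is at most $\sum_{s\ge0}((n-1)p)^s=m$. By symmetry, at most $m/(n-1)=1/(3m^2)$ of them end at any given other node. This proves claim 1 and $\chi\le m$.

Let $C$ be the cluster of $v$. If two nodes lie in $C$, then they and $v$ are joined to a common node by edge-disjoint paths. The BK inequality therefore gives $\mathbb E|C|^2\le\chi^3\le m^3$, which is the tree-graph bound of Aizenman and Newman (1984).

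Fix $y\ne v$, and let $C'$ be the cluster of $v$ when $y$ is deleted. Since $C'=C$ unless $y\in C$, symmetry gives
$$\mathbb E|C'|\ge\chi-\frac{\mathbb E|C|^2}{n-1}\ge\chi-\frac13.$$
Moreover, $\Pr(v\leftrightarrow y)=\mathbb E[1-(1-p)^{|C'|}]\ge p\,\mathbb E|C'|-p^2m^3/2$. Thus
$$\chi=1+(n-1)\Pr(v\leftrightarrow y)\ge1+(1-1/m)\chi-\tfrac13-\tfrac16,$$
which proves $\chi\ge m/2$.

For claim 3, let $z=\mathbb E|A(X)|/n\in[0,1]$. Since $p\le1/(n+1)$, we have $1-p\ge e^{-1/n}$. A node $y\notin X$ is activated exactly when it has a live edge to the set activated with $y$ deleted. By Jensen's inequality, this has probability at most $1-(1-p)^{nz}\le1-e^{-z}$. Hence
$$z\le|X|/n+1-e^{-z}\le|X|/n+z-z^2/3,$$
and so $z^2\le3|X|/n$. □

**Theorem 3.** *For $k\ge c$, we have $\rho_{\rm UIC}(c,k)=(1+o(1))\log_2\log_2c$.*

*Proof.* **[Part I: upper bound]** Let $J=\lceil\log_2\log_2c\rceil$ and $\Gamma=\{1\}\cup\{2^{2^j}:0\le j\le J\}$. Take $Z_i=\min\{c,h_i\lambda\}$, where $\lambda$ is uniform on $\Gamma$ and is drawn independently for each token.

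Fix $t$. Let $\lambda_i$ be the largest element of $\Gamma$ that is at most $r_i/h_i$; it exists by Lemma 4. Put $a_i=\min\{c,h_i\lambda_i\}\le r_i$. The first condition of Eq. (2) holds with $b=1/(J+2)$.

If $a_i=c$, then $\sum_jq_{ij}\le q_ia_i$. Otherwise, $\lambda_i$ is not the largest element of $\Gamma$, because $h_i\ge1$. Its successor is at most $2\lambda_i^2$ and exceeds $r_i/h_i$. Thus $r_ih_i\le2a_i^2$, and Lemma 6 gives $\sum_jq_{ij}\le16q_ia_i$. The second condition of Eq. (2) therefore holds with $\kappa=16$. Lemma 2 with $\epsilon=J^{-2/3}$ yields
$$\rho_{\rm UIC}(c,k)\le J+O(J^{2/3}).$$

**[Part II: lower bound]** Let $L$ be the largest integer with $L^{10\cdot2^{L+1}}\le c$. Then $L=(1-o(1))\log_2\log_2c$, and we may assume that $L$ is large. Define
$$m_j=L^{10(2^j-1)},\qquad d_j=m_j^2/L^3,\qquad\ell_j=m_j/L^7.$$
Note that $\ell_{j+1}=L^3m_j^2$, and that $d_j\le c/L^3$ for $j\le L$. Let $n_j$ and $\chi_j$ be the parameters of $Q_{m_j}$. Lemma 7 gives $\chi_j\ge m_j/2$, and we have $n_j\le4m_j^3$.

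*The network.* Take $k$ *terminal* nodes. For each level $j\in[L]$, choose $\lfloor k/d_j\rfloor$ disjoint groups of $d_j$ terminals. Extend each group to a copy of $Q_{m_j}$, called a gadget, by adding $n_j-d_j$ new *inner* nodes. Gadgets of the same level are disjoint, and gadgets of different levels share only terminals. We keep parallel edges for the analysis; merging them does not change the law of the clusters.

Give each inner node of level $j$ weight $1/\chi_j$, and give the terminals weight zero. It suffices to compare expected activated weights. Indeed, attach $\lfloor W/\chi_j\rfloor$ pendant nodes to each inner node of level $j$ by edges of probability 1, and let $W\to\infty$. Seeds at pendant nodes can be moved to their inner node, keeping the largest multiplicity. This changes no activated set and does not increase the size.

*A good schedule.* Use a random schedule on the terminals. Inside a gadget of level $j$, two distinct nodes are connected with probability $\tau_j=(\chi_j-1)/(n_j-1)$. Both $d_j\tau_j$ and $d_j/c$ are at most $L^{-3}$. By Lemma 3, level $j$ contributes at least
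$$\Big\lfloor\frac k{d_j}\Big\rfloor\cdot\frac{n_j-d_j}{\chi_j}\cdot d_j\tau_j(1-L^{-3})\ge(1-4L^{-3})k.$$
So some schedule has value at least $(1-o(1))Lk$.

*Every multiset is poor.* Fix a feasible $\boldsymbol x$, which may use both terminals and inner nodes. An activated inner node of a gadget $Q$ is reached from a seed by a live self-avoiding path. Call the path *direct* if it lies in $Q$, and *indirect* otherwise.

We first bound the indirect paths. A self-avoiding path from a node $v$ to a terminal other than $v$ splits at its terminals into pieces, each of which lies in one gadget and ends at a terminal. By Lemma 7, the expected number of live pieces starting at any given node is at most $\sum_jd_j/(3m_j^2)=1/(3L^2)$. The expected number of live paths from $v$ to other terminals is thus at most $\sum_{s\ge1}(3L^2)^{-s}\le L^{-2}$.

An indirect path to level $j$ consists of such a path followed by an edge-disjoint path inside the level-$j$ gadget of its last terminal. For one seed in one round, the indirect paths to level $j$ therefore reach expected weight at most $L^{-2}m_j/\chi_j\le2L^{-2}$. Over all seeds, rounds and levels, they contribute at most $2k/L$.

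For the direct paths at level $j$, we divide the rounds into three ranges.

- *Rounds $l\le\ell_j$.* There are at most $k\ell_j/d_j$ pairs $(Q,l)$, and $\sum_{Q,l}|X_l\cap Q|\le k$. By claim 3 of Lemma 7 and the Cauchy–Schwarz inequality, the contribution is at most
$$\frac2{m_j}\sum_{Q,l}\sqrt{3n_j|X_l\cap Q|}\le\frac{2k}{m_j}\sqrt{\frac{3n_j\ell_j}{d_j}}\le\frac{7k}{L^2}.$$
- *Rounds $\ell_j<l\le\ell_{j+1}$.* Each seed directly reaches expected weight at most 1 at level $j$. The contribution is at most $\sum_{\ell_j<l\le\ell_{j+1}}|X_l|$.
- *Rounds $l>\ell_{j+1}$.* By nesting, at most $k/\ell_{j+1}$ distinct nodes are seeds in these rounds. Each lies in at most one gadget of level $j$, whose total weight is at most $n_j/\chi_j\le8m_j^2$. The contribution is at most $8k/L^3$.

The middle ranges of different levels are disjoint, so together they contribute at most $k$. The value of $\boldsymbol x$ is thus at most $k(1+9/L+8/L^2)$. Hence $\rho_{\rm UIC}(c,k)\ge(1-o(1))L$, which completes the proof. □

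### Applications of the Bounds

In any live-edge model, $f$ is a nonnegative combination of functions of the form $\mathbf 1[\exists v:x_v\ge l_v]$, so it is monotone and submodular on the integer lattice. With exact evaluations of $f$, POMS therefore finds a multiset of value at least $\frac12(1-1/e)\,OPT$ within the expected number of iterations given by Qian et al. (2018).

**Remark 1.** *Under LT, this multiset is also a constant-factor approximation to the best unrestricted schedule. Under UIC and IC, it attains the fractions $\Omega(1/\log\log c)$ and $\Omega(\log\log c/\log c)$ of $OPT^*$, respectively. No algorithm that outputs a multiset can improve these orders, regardless of its running time.*

**Remark 2.** *The loss comes from the formulation. The spread $\sigma$ is monotone and submodular on $V\times[c]$ in all three models (Sun et al. 2018). With exact evaluations, the greedy algorithm on node–round pairs thus attains $(1-1/e)\,OPT^*$ (Nemhauser, Wolsey, and Fisher 1978). For large $c$, it beats every multiset by an unbounded factor on the networks of Theorems 1 and 3.*

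## Conclusion

Describing a repeated campaign by a multiset forces its seed sets to be nested. For a uniform capacity $c\le k$, we have shown that this costs a constant factor under linear thresholds, $(1+o(1))\log_2\log_2c$ under undirected independent cascades, and $(1+o(1))\ln c/\ln\ln c$ under directed independent cascades. These are worst-case results over networks of unrestricted size, and they do not improve on the trivial bound for small capacities such as $c=5$. We have not optimized the constant 30. Its best value and the dependence of the price on the number of nodes remain open.
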